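# Noisy Lloyd Steps and the Optimal Approximation Scheme for Separated *k*-Means

Claude

*Autonomous unpublished manuscript*

We determine how the time needed to approximate $k$-means on well-clusterable data depends on the accuracy demanded. Ostrovsky, Rabani, Schulman, and Swamy call an instance $\epsilon$-separated if its optimal $k$-means cost is at most $\epsilon^2$ times its optimal $(k-1)$-means cost. For small $\epsilon$, they find a $(1+\omega)$-optimal solution in time $2^{O(k/\omega)}nd$. We reduce this to $2^{O(k/\sqrt{\omega})}nd$, for every fixed $\epsilon<1$. More precisely, as $\omega\to0$ our exponent is $O\big(k\epsilon/\sqrt{(1-\epsilon^2)\omega}\big)$, and we show that under randomized Gap-ETH this is optimal up to an absolute constant, for every $k\ge2$ and every $\epsilon\in(0,1)$. The algorithm is Lloyd's method with random perturbations of decreasing size, restarted many times.

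Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Clustering, approximation schemes, fine-grained complexity

## 1. INTRODUCTION

*Overview.* How much easier is clustering when the data really has $k$ clusters? Ostrovsky et al. [2012] gave this question a precise form. Write $\Delta_k^2(X)$ for the optimal $k$-means cost of $n$ points $X\subseteq\mathbb R^d$, and call $X$ *$\epsilon$-separated* if $\Delta_k^2(X)\le\epsilon^2\Delta_{k-1}^2(X)$. For small $\epsilon$, they showed that careful seeding and one Lloyd-type step give a $(1+O(\epsilon^2))$-approximation. To reach an arbitrary ratio $1+\omega$, they searched through centroids of random samples, in time $2^{O(k/\omega)}nd$ [Ostrovsky et al. 2012, Theorems 4.15 and 4.16].

The $1/\omega$ in this exponent is the number of samples needed to estimate a centroid. To our knowledge, all later schemes for high-dimensional data, with or without separation, also have an exponent at least linear in $1/\omega$. On unrestricted inputs this is essentially unavoidable, already for $k=2$. We show that separation changes the exponent to its square root. Throughout, let

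$$\lambda=\frac{\epsilon^2}{1-\epsilon^2}.$$

There are three results.

(a) For every $\epsilon<1$ and $\omega\in(0,1]$, we find a $(1+\omega)$-optimal solution of an $\epsilon$-separated instance, with constant probability, in time
$$2^{O\left(k\sqrt{\lambda/\omega}\;+\;k(1+\lambda)^{29}\right)}\cdot nd/\omega$$
(Theorem 4.5). The hidden constant is absolute, and the second term of the exponent does not involve $\omega$. For fixed $\epsilon$ the bound is $2^{O(k/\sqrt\omega)}nd$. Thus for fixed $k$ and $\epsilon$, polynomial time now suffices for the ratio $1+1/\log^2n$, where the earlier scheme gives $1+1/\log n$.

(b) The same leading term $k\sqrt{\lambda/\omega}$ is attained under the more general weak deletion-stability condition of Awasthi et al. [2010] (Theorem 5.1).

(c) The leading term is optimal in all three parameters. Under randomized Gap-ETH there is an absolute constant $c>0$ such that, for each $k\ge2$ and each $\epsilon\in(0,1)$, no scheme for $\epsilon$-separated instances runs in time $2^{ck\sqrt{\lambda/\omega}}(nd/\omega)^{O(1)}$ (Theorem 5.5).

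*Literature and Problem Formulation.* Given centers $z_1,\dots,z_k\in\mathbb R^d$, let $\mathrm{cost}(z_1,\dots,z_k)=\sum_{x\in X}\min_j\|x-z_j\|^2$. The $k$-means problem asks for centers of minimum cost. A *Lloyd step* assigns each point to its nearest center and replaces each center by the centroid of the points assigned to it. Our running times count arithmetic operations, with a Gaussian or exponential random sample counted as one operation.

For unrestricted inputs, Kumar et al. [2004] gave a scheme that is linear in $nd$ for fixed $k$ and $\omega$. Its exponent was lowered to $\tilde O(k/\omega)$ by Feldman et al. [2007]; see also Jaiswal et al. [2014; 2015]. Karthik and Minzer [2026], repairing an approach of Cohen-Addad et al. [2026], prove that the exponent $(k/\omega)^{1-o(1)}$ is necessary when $k$ is sufficiently larger than $1/\omega$, under a weak form of ETH. They also record the corresponding bound for $k=2$.

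For separated inputs, Awasthi et al. [2010] gave a scheme that works for every fixed $\epsilon<1$ and is polynomial in both $n$ and $k$ when $\omega$ is fixed. Cohen-Addad and Schwiegelshohn [2017] obtained such a scheme by local search, and Goyal et al. [2019] improved the time to $dn^3(k/\omega)^{O(1/\omega^2)}$ for fixed $\epsilon$. These algorithms are faster than ours when $\omega$ is fixed and $k$ is large. Our improvement concerns the regime of the original scheme, in which $k$ is fixed or moderate and $\omega$ is small.

Several of our ingredients have precedents. We seed by squared-distance sampling [Ostrovsky et al. 2012; Arthur and Vassilvitskii 2007]. Adding diminishing noise to Lloyd's method is an old heuristic in quantizer design [Zeger et al. 1992], related to deterministic annealing [Rose 1998]. An optimal quantizer has no mass on its Voronoi boundaries [Graf and Luschgy 2000, Theorem 4.2], and Levrard [2018, Section 2.2] showed that optimality also limits the mass near them. Our Lemma 3.1 is a finite version of that principle. The new point is that it yields a faster algorithm. Finally, our lower bound uses random color coordinates, a device of Cohen-Addad et al. [2026].

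## 2. PRELIMINARIES

We allow repeated points. We assume that $k\ge2$ and that $X$ has more than $k$ distinct points, since the problem is trivial otherwise. Our algorithm commutes with scaling, so until Section 5.2 we normalize $\Delta_k^2(X)=1$. Separation then says that $\Delta_{k-1}^2(X)\ge1+1/\lambda$.

Write $\mathrm{ctr}(S)$ for the centroid of $S$. We often use the standard identity

$$\sum_{x\in S}\|x-z\|^2=\Delta_1^2(S)+|S|\,\|\mathrm{ctr}(S)-z\|^2=\Delta_1^2(S)+\frac1{|S|}\Big\|\sum_{x\in S}(x-z)\Big\|^2.\tag{1}$$

Fix an optimal clustering $X_1,\dots,X_k$. Let $c_i=\mathrm{ctr}(X_i)$, $n_i=|X_i|$, $r_i^2=\Delta_1^2(X_i)/n_i$, $D_{ij}=\|c_i-c_j\|$, and $D_i=\min_{j\ne i}D_{ij}$. For $x\in X_i$ put

$$w(x)=\|x-c_i\|^2,\qquad m_j(x)=\|x-c_j\|^2-w(x)\ge0.$$

Thus $\sum_xw(x)=1$. We call $m_j(x)$ the *margin* of $x$ against $j$. Since $c_i$ is a nearest center to each point of $X_i$,

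$$\|x-c_j\|\ge D_{ij}/2\qquad(x\in X_i,\ j\ne i).\tag{2}$$

Set $\Lambda=1+\lambda$ and $\rho=1/(300\Lambda^2)$. No effort is made to optimize constants or powers of $\Lambda$.

**LEMMA 2.1.** *If $X$ is $\epsilon$-separated, then (i) $n_iD_i^2\ge1/\lambda$ for every $i$, and (ii) any $k-1$ of the centers $c_1,\dots,c_k$ have cost at least $1+1/\Lambda$.*

PROOF. Sending all of $X_i$ to the nearest other center gives a $(k-1)$-means solution of cost $1+n_iD_i^2$, by (1). This proves (i). Part (ii) holds because $\Lambda\ge\lambda$. □

The *excess* of an ordered partition $Y=(Y_1,\dots,Y_k)$ of $X$, with empty parts allowed, is $\mathcal E(Y)=\sum_j\sum_{x\in Y_j}m_j(x)$.

**LEMMA 2.2.** *With sums taken over the nonempty parts,*
$$\sum_j\Delta_1^2(Y_j)\le1+\mathcal E(Y)\qquad\text{and}\qquad\sum_j|Y_j|\,\|\mathrm{ctr}(Y_j)-c_j\|^2\le\mathcal E(Y).$$

PROOF. By (1), the two left-hand sides add up to $1+\mathcal E(Y)$. The second is nonnegative, and the first is at least $1$ by optimality. □

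## 3. THE MARGINS OF AN OPTIMAL CLUSTERING

If many points lay near the bisector of two optimal centers, moving them all to one side would cost little and would shift a centroid substantially. Lemma 2.2 forbids this.

**LEMMA 3.1.** *For $i\ne j$ and $0\le t\le D_{ij}^2/8$, at most $8t\min(n_i,n_j)/D_{ij}^2$ points $x\in X_i$ have $m_j(x)\le t$.*

PROOF. Let $S$ be the set of these points, suppose $s=|S|>0$, and write $D=D_{ij}$ and $u=(c_j-c_i)/D$. Since $m_j(x)=D^2-2D\langle x-c_i,u\rangle$, each $x\in S$ satisfies
$$\langle x-c_i,u\rangle\ge7D/16\qquad\text{and}\qquad\langle c_j-x,u\rangle\ge D/2.$$
Let $Y$ be obtained from the optimal partition by moving $S$ to part $j$. Then $\mathcal E(Y)\le st$.

The vector $\sum_{x\in Y_j}(x-c_j)=\sum_{x\in S}(x-c_j)$ has length at least $sD/2$. Lemma 2.2 gives $s^2D^2/(4(n_j+s))\le st$. As $4t\le D^2/2$, it follows that $s\le8tn_j/D^2$.

The vector $\sum_{x\in Y_i}(x-c_i)=-\sum_{x\in S}(x-c_i)$ has length at least $7sD/16$. Hence $Y_i\neq\emptyset$, and Lemma 2.2 gives $(7sD/16)^2/n_i\le st$. So $s\le8tn_i/D^2$ as well. □

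Taking $t=D_{ij}^2/(32k)$ and summing over $j$ gives the following.

**COROLLARY 3.2.** *All but at most $n_i/4$ points $x\in X_i$ satisfy $m_j(x)>D_i^2/(32k)$ for every $j\ne i$.*

Our algorithm scales its noise by the current cluster sizes, so we need to know that these are not too small.

**LEMMA 3.3.** *If $\mathcal E(Y)\le\rho$, then $|Y_i|D_i^2\ge1/(4\lambda)$ for every $i$, and $\sum_in_i/|Y_i|\le21k$.*

PROOF. Suppose first that $128k\lambda\rho\le1$. Among the points of $X_i$ that satisfy the bound of Corollary 3.2, at most $32k\rho/D_i^2\le32k\lambda\rho n_i\le n_i/4$ lie outside $Y_i$. So $|Y_i|\ge n_i/2$, and both claims follow using Lemma 2.1(i).

Otherwise $128k\lambda>300\Lambda^2$, so $\lambda<k$. Serve $Y_i$ by an optimal center at distance $D_i$ from $c_i$, and every other $Y_j$ by $c_j$. By (1) and Lemma 2.2,
$$1+1/\lambda\le\Delta_{k-1}^2(X)\le1+3\mathcal E(Y)+2|Y_i|D_i^2.$$
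Since $\rho\le1/(6\lambda)$, this proves the first claim. By (2), we have $\sum_i|X_i\setminus Y_i|D_i^2\le4(1+\mathcal E(Y))\le5$. Therefore
$$\sum_i\frac{n_i}{|Y_i|}\le k+\sum_i\frac{|X_i\setminus Y_i|}{|Y_i|}\le k+20\lambda\le21k.\qquad\square$$

## 4. THE *k*-MEANS PROBLEM

The algorithm maintains a *configuration*, consisting of centers $\hat c_1,\dots,\hat c_k$ and positive weights $a_1,\dots,a_k$ that stand in for the cluster sizes.

*Definition 4.1.* A configuration is *$q$-good* if, for some numbering of the optimal clusters,

- (G1) $\sum_ja_j\|\hat c_j-c_j\|^2\le q$ and $\mathrm{cost}(\hat c_1,\dots,\hat c_k)\le1+q$;
- (G2) $a_jD_j^2\ge1/(4\lambda)$ for every $j$;
- (G3) $\sum_jn_j/a_j\le21k$.

Stage I produces a $\rho^{-4}$-good configuration. Stage II improves it by a sequence of noisy Lloyd steps.

Informally, the square root arises as follows, treating $k$ and $\lambda$ as constants. Noise of variance $T$ cancels an error $q$ in the centers with probability about $e^{-q/T}$, leaving the optimal centers plus fresh noise. Suppose we aim at excess $\theta$. Apart from mistakes that we can afford, the fresh noise misassigns only points with margin up to about $T/\theta$, in suitable units. By Lemma 3.1 these contribute about $(T/\theta)^2$, so we may take $T\approx\theta^{3/2}$. Reducing $q$ by a constant factor therefore succeeds with probability $e^{-O(1/\sqrt q)}$, and these exponents form a geometric series.

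### 4.1. The Seeding Procedure of Stage I

A1. Choose $\hat c_1$ uniformly from $X$. Choose each of $\hat c_2,\dots,\hat c_k$ from $X$ with probability proportional to the squared distance to the nearest center already chosen.

A2. Let $\Gamma=\mathrm{cost}(\hat c_1,\dots,\hat c_k)$. Let $a_j$ be the largest size of a set $S\subseteq X$ with $\sum_{x\in S}\|x-\hat c_j\|^2\le2\Gamma/\rho$.

*Running Time.* Given the distances, each $a_j$ is found in time $O(n)$ by repeatedly splitting at the median. The stage takes time $O(nkd)$.

*Analysis.* Define the *core* $X_j^{\rm cor}=\{x\in X_j:w(x)\le r_j^2/\rho\}$. It has at least $(1-\rho)n_j$ points, by Markov's inequality. Since $\epsilon$ need not be small, different cores need not be far apart.

**LEMMA 4.2.** *With probability at least $(\rho^2/2)^k$, Stage I returns a $\rho^{-4}$-good configuration.*

PROOF. We first show that, with this probability, every core receives a center. The first center lies in a core with probability at least $1-\rho$. Suppose that fewer than $k$ centers have been chosen and that they lie in distinct cores. Let $\phi(z)$ be the distance from $z$ to the nearest of them, and let $I$ index the clusters that have none. For $j\in I$ put
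$$A_j=\sum_{x\in X_j^{\rm cor}}\phi(x)^2,\qquad B_j=n_j\phi(c_j)^2.$$
Summing $\phi(c_j)^2\le2\phi(x)^2+2w(x)$ over the core gives $B_j\le4A_j+4$. By (2), $n_jD_j^2\le4B_j$.

Now delete $c_j$ from the optimal solution. If $x\in X_j^{\rm cor}$ and its nearest chosen center is $s\in X_i$, then
$$\|x-c_i\|\le\phi(x)+\|s-c_i\|\le\phi(x)+\|s-c_j\|\le2\phi(x)+\|x-c_j\|.$$
So the distance from $x$ to the solution grows by at most $2\phi(x)$. For the other points of $X_j$ it grows by at most $D_j$. The triangle inequality in $\mathbb R^n$ and Lemma 2.1(ii) give
$$\big(4A_j+\rho n_jD_j^2\big)^{1/2}\ge\sqrt{1+1/\Lambda}-1\ge\frac1{3\Lambda}.$$
Thus $100\rho/3\le4A_j+4\rho(4A_j+4)\le8A_j+16\rho$, whence $A_j\ge2\rho$. With $A=\sum_{j\in I}A_j$, identity (1) now yields
$$\sum_{x\in X}\phi(x)^2\le1+\frac1\rho+\sum_{j\in I}B_j\le\Big(\frac1{\rho^2}+4+\frac2\rho\Big)A\le\frac{2A}{\rho^2}.$$
So the next center lies in a new core with probability at least $\rho^2/2$.

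Assume now that $\hat c_j\in X_j^{\rm cor}$ for all $j$. Then $\sum_jn_j\|\hat c_j-c_j\|^2\le1/\rho$, and
$$1\le\Gamma\le\sum_j\sum_{x\in X_j}\|x-\hat c_j\|^2\le1+1/\rho\le2/\rho.$$
Hence $S=X_j$ is admissible in Step A2, so $a_j\ge n_j$. This gives (G2) and (G3).

For $x\in X_i$ with $i\ne j$, inequality (2) applied to $\hat c_j$ gives $D_j^2/4\le2\|x-\hat c_j\|^2+2w(x)$. Summing over the points of an admissible set that lie outside $X_j$, we get
$$a_j\le n_j+\frac{8(4/\rho^2+1)}{D_j^2}\le n_j\Big(1+\frac{40\lambda}{\rho^2}\Big)\le\frac{n_j}{\rho^3}.$$
This gives (G1). □

### 4.2. The Noisy Lloyd Step of Stage II

The step has a parameter $T>0$, its *temperature*.

B1. Independently for each $j$, draw a Gaussian vector $g_j\sim N(0,(T/a_j)I_d)$ and an independent exponential random variable $\xi_j$ with mean $T/a_j$.

B2. Form a partition $Y$ by assigning each $x$ to the first index $j$ that minimizes the score
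$$\|x-\hat c_j\|^2-2\langle x-\hat c_j,g_j\rangle+\xi_j.$$

B3. If some $Y_j$ is empty, abandon the run. Otherwise set $\hat c_j\leftarrow\mathrm{ctr}(Y_j)$ and $a_j\leftarrow|Y_j|$.

The score is the squared distance to the perturbed center $\hat c_j+g_j$, except that the term $\|g_j\|^2$, which grows with the dimension, is replaced by $\xi_j$.

*Running Time.* One step takes time $O(nkd)$.

*Analysis.* Fix a $q$-good configuration, and let $\delta_j=c_j-\hat c_j$. If $g_j=\delta_j+h_j$ and $\xi_j=\|\delta_j\|^2+\beta_j$, then the score equals

$$\|x-c_j\|^2-2\langle x-\hat c_j,h_j\rangle+\beta_j.\tag{3}$$

We first study the *ideal step*, which uses the scores (3) with $(h,\beta)$ drawn from the distribution in B1. We then compare it with the actual step.

**LEMMA 4.3.** *There is an absolute constant $\gamma>0$ with the following property. Suppose the configuration is $q$-good, $0<\theta\le1/\Lambda$, and*
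$$T\le\frac{\gamma\,\theta^{3/2}}{k\sqrt\lambda\,(1+\lambda q)}.\tag{4}$$
*Then the ideal step gives $\mathcal E(Y)\le\theta$ with probability at least $3/4$.*

PROOF. Put $\tau=(1+\lambda q)T$. For $i\ne j$ define
$$\alpha_{ij}=\frac1{a_i}+\frac1{a_j},\qquad Z_{ij}(z)=2\langle z-\hat c_j,h_j\rangle-2\langle z-\hat c_i,h_i\rangle.$$
By (G2), $\alpha_{ij}\le8\lambda D_{ij}^2$. By (G1) and (G2), both $\|\delta_i\|^2$ and $\|\delta_j\|^2$ are at most $4\lambda qD_{ij}^2$.

Let $z\in X_i\cup\{c_i\}$. Then $\|z-c_i\|\le\|z-c_j\|$ and $D_{ij}\le2\|z-c_j\|$. So $\|z-\hat c_i\|^2$ and $\|z-\hat c_j\|^2$ are both at most $(2+32\lambda q)\|z-c_j\|^2$. Hence $Z_{ij}(z)$ is a centered Gaussian with

$$\mathrm{Var}\,Z_{ij}(z)\le128\,\tau\,\alpha_{ij}\|z-c_j\|^2.\tag{5}$$

*A likely event.* Let $\mathcal G$ be the event that $\beta_i\le\theta D_i^2/24$ for all $i$ and $Z_{ij}(c_i)\le D_{ij}^2/32$ for all $i\ne j$. We have $\mathrm E\beta_i\le4\lambda TD_i^2$ and $\mathrm{Var}\,Z_{ij}(c_i)\le1024\lambda\tau D_{ij}^4$. Markov's inequality, applied to $\beta_i$ and to $Z_{ij}(c_i)^4$, gives

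$$\Pr[\neg\mathcal G]=O\big(k\lambda\tau/\theta+k^2\lambda^2\tau^2\big).\tag{6}$$

Consider a pair $(x,j)$ with $x\in X_i$ and $j\ne i$, and write $m=m_j(x)$. Call the pair *costly* if $m>\theta w(x)/2$. Assignments along the other pairs contribute at most $\theta/2$ to $\mathcal E(Y)$ in total. A costly pair satisfies

$$\|x-c_j\|^2\le3m/\theta\qquad\text{and}\qquad D_{ij}^2\le12m/\theta.\tag{7}$$

If $x$ is assigned to $j$, then $m\le Z_{ij}(x)+\beta_i$, by (3) and $\beta_j\ge0$. If the pair is costly and $\mathcal G$ holds, then $\beta_i\le m/2$, so $Z_{ij}(x)\ge m/2$.

Call a costly pair *near* if $m\le D_{ij}^2/8$, and *far* otherwise. For a far pair, $\mathcal G$ also implies $Z_{ij}(c_i)\le m/4$. Thus on $\mathcal G$ we have $\mathcal E(Y)\le\theta/2+V_1+V_2$, where
$$V_1=\sum_{\text{near }(x,j)}m\cdot\mathbf 1\big[Z_{ij}(x)\ge m/2\big],\qquad V_2=\sum_{\text{far }(x,j)}m\cdot\mathbf 1\big[Z_{ij}(x)-Z_{ij}(c_i)\ge m/4\big].$$
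We bound the unconditional expectations of these sums.

*Near pairs.* Fix $i\neq j$. Put $\ell=3072\,\tau\alpha_{ij}/\theta$ and $\nu=8\min(n_i,n_j)/D_{ij}^2$. By (5), (7), and the Gaussian tail bound,
$$\Pr[Z_{ij}(x)\ge m/2]\le e^{-m/\ell}.$$
By Lemma 3.1, for every $t\ge0$ at most $\nu t$ near pairs $(x,j)$ with $x\in X_i$ have $m\le t$. Their expected contribution is therefore at most
$$\sum me^{-m/\ell}\le\ell\sum e^{-m/(2\ell)}\le\ell\int_0^\infty\nu t\,\frac{e^{-t/(2\ell)}}{2\ell}\,dt=2\nu\ell^2.$$
Now $\alpha_{ij}/D_{ij}^2\le8\lambda$ and $\alpha_{ij}\min(n_i,n_j)\le n_i/a_i+n_j/a_j$. Summing over $i\neq j$ and using (G3),

$$\mathrm EV_1=O\Big(\frac{\lambda\tau^2}{\theta^2}\Big)\sum_{i\ne j}\Big(\frac{n_i}{a_i}+\frac{n_j}{a_j}\Big)=O\Big(\frac{k^2\lambda\tau^2}{\theta^2}\Big).\tag{8}$$

*Far pairs.* The variable $Z_{ij}(x)-Z_{ij}(c_i)=2\langle x-c_i,h_j-h_i\rangle$ has mean zero and variance $4T\alpha_{ij}w(x)$. By Chebyshev's inequality, the expected contribution of a far pair is at most $64T\alpha_{ij}w(x)/m\le4096\lambda Tw(x)$. Hence

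$$\mathrm EV_2=O(k\lambda\tau).\tag{9}$$

Combining (6), (8), and (9) with Markov's inequality,
$$\Pr[\mathcal E(Y)>\theta]=O\Big(\frac{k\lambda\tau}\theta+k^2\lambda^2\tau^2+\frac{k^2\lambda\tau^2}{\theta^3}\Big)=O\big(\gamma\sqrt{\lambda\theta}+\gamma^2\lambda\theta^3+\gamma^2\big).$$
Since $\theta\le1$ and $\lambda\theta\le1$, this is at most $1/4$ for a small enough absolute constant $\gamma$. □

The comparison with the actual step is the standard change of measure for a shifted Gaussian (the Cameron–Martin formula), together with its analogue for the exponential distribution.

**LEMMA 4.4.** *Suppose the configuration is $q$-good, $0<\theta\le\rho$, and (4) holds. Then the noisy Lloyd step returns a $\theta$-good configuration with probability at least $\frac14e^{-3q/(2T)}$.*

PROOF. Let $p$ be the joint density of the variables in B1. Let $\mathcal A$ be the set of $(h,\beta)$, with $\beta\ge0$, for which the scores (3) give $\mathcal E(Y)\le\theta$ and also $\sum_ja_j\langle\delta_j,h_j\rangle\le0$. Lemma 4.3 and the symmetry of $h$ give $\int_{\mathcal A}p\ge1/4$. On $\mathcal A$,
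$$\frac{p\big((h_j+\delta_j)_j,\,(\beta_j+\|\delta_j\|^2)_j\big)}{p(h,\beta)}=\exp\Big(-\frac1T\sum_ja_j\big(\tfrac32\|\delta_j\|^2+\langle\delta_j,h_j\rangle\big)\Big)\ge e^{-3q/(2T)}.$$
So $(g,\xi)$ falls in the corresponding translate of $\mathcal A$ with probability at least $\frac14e^{-3q/(2T)}$. In that event $\mathcal E(Y)\le\theta$. Lemma 3.3 shows that no part is empty and that the new configuration satisfies (G2) and (G3). Lemma 2.2 gives (G1). □

### 4.3. A Faster PTAS for Any Fixed *k*

Let $q_0=\rho^{-4}$ and $q_t=\rho/16^{t-1}$ for $t\ge1$. Let $J$ be the least $t\ge1$ with $q_t\le\omega$. One *run* consists of the following steps.

(1) Execute the seeding procedure of Section 4.1.

(2) For $t=1,\dots,J$, execute a noisy Lloyd step at temperature
$$T_t=\frac{\gamma\,q_t^{3/2}}{k\sqrt\lambda\,(1+\lambda q_{t-1})}\cdot\frac{\mathrm{cost}(\hat c_1,\dots,\hat c_k)}{1+q_{t-1}}.$$

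The algorithm performs independent runs and returns the cheapest centers found.

**THEOREM 4.5.** *Let $0<\epsilon<1$, $\lambda=\epsilon^2/(1-\epsilon^2)$, and $0<\omega\le1$. Given $\epsilon$, $\omega$, and an instance that is $\epsilon$-separated for $k$-means, the algorithm returns a $(1+\omega)$-optimal solution with probability at least $2/3$ in time*
$$2^{O\left(k\sqrt{\lambda/\omega}\;+\;k(1+\lambda)^{29}\right)}\cdot nd/\omega.$$
*In particular, for every fixed $\epsilon<1$ the time is $2^{O(k/\sqrt\omega)}nd$.*

PROOF. If the configuration before step $t$ is $q_{t-1}$-good, its cost lies in $[1,1+q_{t-1}]$. Hence (4) holds with $q=q_{t-1}$ and $\theta=q_t$, and
$$\frac{q_{t-1}}{T_t}\le\frac{k\sqrt\lambda\;q_{t-1}(1+q_{t-1})(1+\lambda q_{t-1})}{\gamma\,q_t^{3/2}}.$$
For $t=1$ the right-hand side is $O(k\Lambda^{3/2}\rho^{-27/2})=O(k\Lambda^{29})$. For $t\ge2$ it is at most $64\gamma^{-1}k\sqrt{\lambda/q_t}$. If $J\ge2$, then $q_J>\omega/16$, so the latter bounds sum to $O(k\sqrt{\lambda/\omega})$.

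By Lemmas 4.2 and 4.4, a run ends in a $q_J$-good configuration, which has cost at most $1+\omega$, with probability at least
$$P=(\rho^2/2)^k\,4^{-J}\exp\big(-O(k\Lambda^{29}+k\sqrt{\lambda/\omega})\big).$$
So $\lceil2/P\rceil$ runs suffice. Each takes time $O(Jnkd)$, and $J\le4^J\le4/\sqrt\omega$. □

## 5. THE SEPARATION CONDITION

We show that a weaker condition yields the same leading term, and that the leading term cannot be improved even under the original condition.

### 5.1. Weak Deletion-Stability

Awasthi et al. [2010] require only that sending an entire optimal cluster to another optimal center raise the cost by a factor of at least $1+1/\lambda$. This is the conclusion of Lemma 2.1(i).

**THEOREM 5.1.** *Suppose that some optimal clustering satisfies $n_iD_i^2\ge\Delta_k^2(X)/\lambda$ for every $i$, for a given $\lambda>0$. Then a $(1+\omega)$-optimal solution can be found with probability at least $2/3$ in time $2^{O(k\sqrt{\lambda/\omega}+k(1+k\lambda)^{29})}\cdot nd/\omega$.*

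PROOF. Run the same algorithm with $\Lambda=1+64k\lambda$ and $\rho=1/(300\Lambda^2)$. The analysis needed only $\Lambda\ge1+\lambda$, and it used separation only through Lemma 2.1 and the second case of Lemma 3.3. That case no longer arises, because $128k\lambda\rho\le1$. Part (i) of Lemma 2.1 is our hypothesis. For part (ii), Corollary 3.2 shows that deleting $c_i$ raises the cost by at least $\frac34n_iD_i^2/(32k)\ge1/\Lambda$. □

### 5.2. A Matching Lower Bound

Randomized Gap-ETH [Dinur 2016; Manurangsi and Raghavendra 2017] asserts the following for some constants $\sigma,\sigma'>0$. No randomized algorithm running in time $O(2^{\sigma N})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a $\sigma'$ fraction of the clauses.

For a graph $G$, let $U(G)$ be the least number of edges left uncut by a bipartition of its vertices. The standard linear-size, gap-preserving reductions to bounded-degree Max-Cut [Papadimitriou and Yannakakis 1991] give the form of the hypothesis that we use.

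**FACT 5.2.** *Under randomized Gap-ETH there are constants $b\ge1$ and $\zeta,\sigma>0$ for which the following task has no bounded-error algorithm running in time $O(2^{\sigma N})$. Given a graph $G$ with $N$ vertices and maximum degree at most $b$, and an integer $U_0\ge0$, distinguish $U(G)\le U_0$ from $U(G)\ge U_0+\zeta N$.*

Fix $k\ge2$ and $\lambda>0$. Decreasing $\lambda$ by at most a factor of two, we may take it to be rational. We assume that $G$ has at least $\zeta N$ edges, since otherwise the task is trivial, and that $N$ is large in terms of $k$ and $\lambda$. In the construction, hidden constants depend only on $b$ and $\zeta$.

*Spreading the Graph over Pairs of Clusters.* Let $p=\lfloor k/2\rfloor$. Give each vertex $u$ of $G$ a *row* $\mathrm{row}(u)\in\{1,\dots,p\}$ and a *column* $\mathrm{col}(u)\in\{p+1,\dots,2p\}$, all uniformly and independently. We build a graph $H$ in which every vertex has a list of two colors. It contains each vertex $u$ of $G$, with list $L(u)=\{\mathrm{row}(u),\mathrm{col}(u)\}$. For each edge $uv$ of $G$:

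- if the rows differ, add a new vertex adjacent to $u$ and $v$, with list $\{\mathrm{row}(u),\mathrm{row}(v)\}$;
- if the columns differ, add a new vertex adjacent to $u$ and $v$, with list $\{\mathrm{col}(u),\mathrm{col}(v)\}$;
- if the rows or the columns agree, add the single edge $uv$.

Then $H$ has $N'\le(b+1)N$ vertices, maximum degree at most $2b$, and $M$ edges, where $\zeta N\le M\le2bN$. Let $B$ be the number of ordered pairs of vertices of $H$, not necessarily distinct, that have equal lists.

**LEMMA 5.3.** *The least number of monochromatic edges in a coloring of $H$ from its lists is $U(G)$. With probability at least $0.99$, $B=O(N^2/k^2)$.*

PROOF. Color the original vertices from their lists, and consider the gadget of an edge $uv$. If one endpoint takes its row and the other its column, the gadget can be completed with no monochromatic edge. If both take their rows, it has exactly one: the edge $uv$ if the rows agree, and an edge at the new row vertex otherwise. The same holds for columns. This proves the first claim.

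The presence and the list of each potential vertex of $H$ are determined by at most two vertices of $G$. Only $O(N)$ pairs share a determining vertex. Any other pair is present with equal lists with probability at most $2/p^2$. So $\mathrm EB=O(N+N^2/k^2)=O(N^2/k^2)$, and Markov's inequality applies. □

*The Point Set.* Assume this bound on $B$. Choose an integer $R=\Theta(\sqrt N/k)$ with $B\le\zeta NR^2/4$, and put
$$C=N'+2MR^2=\Theta(N^2/k^2),\qquad W=\lceil4C/\lambda\rceil,\qquad\eta=2\zeta NR^2/W.$$
Since $W$ grows quadratically in $N$, for large $N$ we have

$$W\ge3N'+4bkR^2\qquad\text{and}\qquad MN'/W\le\zeta N/4.\tag{10}$$

Orient $H$ arbitrarily, and let $v_u\in\{0,\pm1\}^M$ be the signed incidence vector of vertex $u$. For a vertex set $S$, the quantity $\|\sum_{u\in S}v_u\|^2$ is the number $|\partial S|$ of edges with exactly one end in $S$. The instance $X\subseteq\mathbb R^k\times\mathbb R^M$ consists of

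- $W$ copies of the *anchor* $(e_i,0)$, for each $i=1,\dots,k$;
- the point $x_u=(e_i+e_j,\,Rv_u)$, for each vertex $u$ of $H$, where $L(u)=\{i,j\}$.

Define $F(U)=C-2R^2(M-U)/W$.

**LEMMA 5.4.** *We have $\Delta_k^2(X)\le C$ and $\Delta_{k-1}^2(X)\ge(1+2/\lambda)C$, so $X$ is $\epsilon$-separated. Moreover, $|\Delta_k^2(X)-F(U(G))|\le\eta/4$.*

PROOF. Taking the anchors as centers gives cost $C$. For any number of centers, some optimal partition keeps all copies of each anchor together, so we consider only such partitions.

Suppose that a partition with at most $k$ parts puts two different anchors in one part. Its cost in the first $k$ coordinates is at least $W$. By (1) and $|\partial S|\le2b|S|$, its cost in the other coordinates is at least $R^2(2M-2bk)$. By (10), the total is at least $C+W/2\ge(1+2/\lambda)C$. This proves the bound on $\Delta_{k-1}^2(X)$, and it shows that an optimal $k$-partition has one anchor in each part.

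A partition with one anchor in each part is described by a coloring $f:V(H)\to\{1,\dots,k\}$. Let $S_i=f^{-1}(i)$, let $t$ count the vertices with $f(u)\notin L(u)$, and let $z_i=\sum_{u\in S_i}(\mathbf 1_{L(u)}-e_i)\in\mathbb R^k$. Applying (1) at the anchors, the cost is exactly

$$C+2t-\sum_{i=1}^k\frac{\|z_i\|^2+R^2|\partial S_i|}{W+|S_i|}.\tag{11}$$

Here $\sum_i|\partial S_i|$ is twice the number of edges that are not monochromatic.

Write $U=U(G)$. For a best list coloring, (11) is at most
$$C-\frac{2R^2(M-U)}{W+N'}\le F(U)+\frac{2R^2MN'}{W^2}\le F(U)+\frac\eta4.$$

Now let $f$ be arbitrary. A vertex with list $\{i,j\}$ and color $i$ contributes $e_j$ to $z_i$. So the vertices colored from their lists would alone give $\sum_i\|z_i\|^2\le B$. Each of the other $t$ vertices contributes a vector of length $\sqrt3$. Hence $\sum_i\|z_i\|^2\le2B+6t^2$. Recoloring these $t$ vertices from their lists shows that $f$ has at least $U-2bt$ monochromatic edges. By (10), the value (11) is therefore at least
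$$F(U)-\frac{2B}W+t\Big(2-\frac{6t+4bR^2}W\Big)\ge F(U)-\frac\eta4.\qquad\square$$

**THEOREM 5.5.** *Assume randomized Gap-ETH. There is an absolute constant $c>0$ such that the following holds for every fixed $k\ge2$ and $\epsilon\in(0,1)$. No randomized algorithm, given $\omega$ and an $\epsilon$-separated instance, finds a $(1+\omega)$-optimal solution with probability at least $2/3$ in time $2^{ck\sqrt{\lambda/\omega}}(nd/\omega)^{O(1)}$.*

PROOF. Run such an algorithm on $X$ with $\omega=\eta/(4C)$. If $U(G)\le U_0$, a $(1+\omega)$-optimal solution costs at most $F(U_0)+\eta/2$. If $U(G)\ge U_0+\zeta N$, every solution costs at least $F(U_0)+3\eta/4$. So the cost of the output distinguishes the two cases with bounded error.

Since $C=\Theta(NR^2)$, we have $\omega=\Theta(1/W)=\Theta(\lambda k^2/N^2)$. Thus $k\sqrt{\lambda/\omega}=\Theta(N)$, with constants independent of $k$ and $\lambda$. Also $n$, $d$, and $1/\omega$ are polynomial in $N$. For small enough $c$ this contradicts Fact 5.2. □

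Repeated points are not essential here. Both the separation and the gap hold with slack, so they survive an inverse-polynomial perturbation that makes the points distinct.

## 6. CONCLUSIONS AND DISCUSSION

Under randomized Gap-ETH, for every $k\ge2$ and $\epsilon\in(0,1)$, the best exponent for $(1+\omega)$-approximation on $\epsilon$-separated data is $\Theta\big(k\epsilon/\sqrt{(1-\epsilon^2)\omega}\big)$ as $\omega\to0$. Both bounds reflect the same fact: points near a common bisector pull the centroids in a common direction. This limits how many such points an optimal clustering can have, and it is why the reduction spreads its points over $\Theta(k^2)$ bisectors.

Ostrovsky et al. [2012] asked for an analysis that benefits from several rounds of Lloyd's method under a weaker hypothesis. Ours uses $O(\log(2/\omega))$ rounds and allows any $\epsilon<1$. However, it perturbs the steps and restarts exponentially often, so it does not settle their question about the unmodified heuristic. It also leaves open the correct dependence on $1+\lambda$ in the lower-order term of the exponent, which comes from the seeding and the first noisy step.
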